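# Exact recovery in convex 2D/3D point-set registration: a counterexample and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khoo and Kapoor proposed two semidefinite programs, `conreg1` and `conreg2`, for registering a 3D point set to two unlabeled projections. They stated that each program recovers the pose and correspondences from generic noiseless data. We show that their main theorem, the one for `conreg1`, is false as stated: it fails on an open set of models, for every number of points $m\ge4$ and every pair of views. We then give an argument of a few lines that proves their theorem for `conreg2` at full strength. The same argument proves the theorem for `conreg1`, with the same data and hypotheses, once one linear matrix constraint is added. For the unmodified `conreg1` we give a necessary and sufficient condition for exact recovery, and an explicit sufficient one.

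## I. Introduction

In rigid 2D/3D point-set registration one is given a model in space and its images under known projections. The task is to find both the rotation of the model and the matching between model points and image points. Methods in the style of ICP [2] update these unknowns in turn and depend on a starting guess. Khoo and Kapoor [1] instead solve for both at once, replacing the rotations and permutations by their convex hulls. They state that, without noise, the ground truth is the only solution of `conreg1` [1, Thm. 2] and of `conreg2` [1, Thm. 3]. Their argument takes powers of an optimal solution, applies the convergence theorem for Markov chains, and treats three cases according to the number of irreducible components.

The closest later work is by Dym and Lipman [3], who prove exact recovery for a larger relaxation of Procrustes matching. They note that the convex hull relaxation fails for point sets centered at the origin, a case that the genericity assumption of [1] excludes. We know of no other proof of the two theorems, and of no earlier counterexample within their hypotheses.

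Our proof borrows an idea from the doubly stochastic relaxation of graph isomorphism [4]–[6], where multiplying by the all-ones vector shows that degrees are preserved. The "degrees" here are the inner products of the points with their centroid, which are proportional to the row sums of the Gram matrix. Our two lemmas are classical. The first is a form of the fact that a contraction and its adjoint have the same fixed vectors [7]. The second is the Dirichlet form identity for a doubly stochastic matrix. Its conclusion is quoted in [1] from Brualdi [8], and a similar step appears in [3, Lemma 7]. We prove both.

### A. Our contributions

**Counterexample:** The statement [1, Thm. 2] cannot be proved as it stands. We disprove it (Theorem 1) and locate the error in its proof.

**Short proof of exact recovery:** We prove [1, Thm. 3] and a repaired form of [1, Thm. 2] together (Theorem 2). The proof uses two sums of squares, with no limits, case analysis or outside theorems.

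**The unmodified program:** We determine when the conclusion of [1, Thm. 2] does hold (Theorem 3).

Sections II–IV give the notation, the problem and the programs. Section V contains the results and their proofs.

## II. Notation

The $j$-th column of a matrix $A$ is $A_j$, and its $(j,l)$ entry is $A(j,l)$. We write $I_d$ for the identity matrix, $\mathbf 1$ for the all-ones vector and $e_3=[0\ 0\ 1]^T$. The *height* of a point $x$ is $e_3^Tx$. The Euclidean norm is $\|\cdot\|$, and
$$\|A\|_{2,1}=\sum_j\|A_j\|,\qquad \|A\|_1=\sum_{j,l}|A(j,l)|.$$
A square matrix is *doubly stochastic* if it is nonnegative and all its row and column sums equal one. A matrix is *generic* if its entries satisfy no nonzero polynomial with integer coefficients. The nongeneric matrices form a countable union of null sets, so generic matrices are dense.

## III. Problem statement

The model is $X\in\mathbb R^{3\times m}$, with centroid $c=X\mathbf 1/m$. For $i=1,2$, the projection $\Psi_i\in\mathbb R^{3\times3}$ is a known matrix of rank two, whose kernel is spanned by the viewing direction $k_i$. As in the theorems of [1], the images $\mathcal I_i\in\mathbb R^{3\times m}$ are complete and noiseless:
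$$\mathcal I_i\bar P_i=\Psi_i\bar RX,\qquad i=1,2. \tag{1}$$
The rotation $\bar R\in\mathbb{SO}(3)$ and the permutation matrices $\bar P_1,\bar P_2$ are unknown. Together with the image-to-image matching $\bar P_{12}=\bar P_1\bar P_2^T$, they form the *ground truth*.

## IV. Convex relaxation

The first program of [1] is
$$
\begin{aligned}
(\texttt{conreg1})\qquad \min_{R,P_1,P_2}\ \ &\sum_{i=1}^2\|\Psi_iRX-\mathcal I_iP_i\|_{2,1}\\
\text{s.t.}\ \ &R\in\operatorname{conv}(\mathbb{SO}(3)),\quad P_1,P_2\ \text{doubly stochastic}.
\end{aligned}
$$
In [1] the row sums of $P_i$ are only required to be at most one. This is equivalent, since $P_i$ is square and its columns sum to one.

The second program, `conreg2`, also receives a matching $\hat P_{12}$ between the images. It has a further nonnegative variable $P_{12}$ with row and column sums at most one. It adds $\|P_{12}-\hat P_{12}\|_1$ to the cost and imposes
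$$\begin{bmatrix}I_m&P_{12}&P_1\\P_{12}^T&I_m&P_2\\P_1^T&P_2^T&I_m\end{bmatrix}\succeq0. \tag{2}$$

We also consider a repair of `conreg1` that needs no additional input. Sort the points of each image by height, and let $H$ be the permutation matrix with $H(j,l)=1$ when point $j$ of $\mathcal I_1$ and point $l$ of $\mathcal I_2$ have the same position in their lists. The program `conreg1+` is `conreg1` with the linear constraint
$$P_1=HP_2. \tag{3}$$

## V. Exact recovery

A program has *exact recovery* if the ground truth is its only solution.

### A. Our assumptions

**(A1)** The model $X$ is generic and $m\ge4$.

**(A2)** The directions $k_1$ and $k_2$ are not parallel.

**(A3)** For `conreg2`, $\hat P_{12}=\bar P_{12}$.

**(A4)** For `conreg1` and `conreg1+`, $e_3^T\Psi_i=e_3^T$ and the columns of $\bar RX$ have distinct heights.

All of these belong to the setting of [1]. Assumptions (A1) and (A3) are listed there. Assumption (A4) holds there because the projections are horizontal and the generic model is taken with $\bar R=I_3$. Assumption (A2) is used tacitly in passing from [1, eq. (28)] to [1, eq. (29)], and we show below that it is necessary.

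The consequence of (A1) that we need is
$$\operatorname{rank}X=3,\qquad c^TX_1,\dots,c^TX_m\ \text{are distinct}. \tag{4}$$
Indeed, the $3\times3$ minors of $X$ and the quantities $m\,c^T(X_j-X_l)$, $j\ne l$, are nonzero integer polynomials in its entries. The latter reduces to $\|X_j\|^2$ when the other columns vanish. Property (4) is unchanged when $X$ is rotated.

As in [1], we normalize the ground truth. Replace the data $X,\mathcal I_i,\hat P_{12}$ by $\bar RX,\ \mathcal I_i\bar P_i,\ \bar P_1^T\hat P_{12}\bar P_2$, and the variables $R,P_i,P_{12}$ by $R\bar R^T,\ \bar P_i^TP_i,\ \bar P_1^TP_{12}\bar P_2$. This invertible substitution preserves the costs and constraints of `conreg1` and `conreg2`, and turns the ground truth into identity matrices. Under (A4), equation (1) gives $e_3^T\mathcal I_1\bar P_{12}=e_3^T\mathcal I_2$ for the original images, so $H=\bar P_{12}$. Thus the substitution turns (3) into $P_1=P_2$.

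From now on we use these coordinates. In each program the ground truth is feasible and has cost zero. The solutions are therefore the feasible points of cost zero, and they satisfy
$$\Psi_iRX=\Psi_iXP_i,\qquad i=1,2. \tag{5}$$

### B. Failure of exact recovery for `conreg1`

We begin with an example that can be checked by hand. Let $\Psi_1=\operatorname{diag}(0,1,1)$, $\Psi_2=\operatorname{diag}(1,0,1)$, and
$$
X=\begin{bmatrix}8&-2&-4&2\\0&6&4&-6\\1&-3&3&-1\end{bmatrix},\qquad
R=\frac12\begin{bmatrix}1&1&0\\1&1&0\\0&0&0\end{bmatrix},
$$
$$
P_1=\frac1{16}\begin{bmatrix}1&3&5&7\\7&5&3&1\\7&5&3&1\\1&3&5&7\end{bmatrix},\qquad
P_2=\frac1{16}\begin{bmatrix}7&5&3&1\\1&3&5&7\\1&3&5&7\\7&5&3&1\end{bmatrix}.
$$
Both $P_i$ are doubly stochastic, and $R$ is the average of $I_3$ and the half-turn about $c=[1\ 1\ 0]^T$. For each $i$, both sides of (5) have $[4\ \ 2\ \ 0\ \ {-2}]$ in row $3-i$ and zeros elsewhere. So $(R,P_1,P_2)$ solves `conreg1`.

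This integer model is not generic, but generic models fail in the same way.

**Theorem 1.** *Let $m\ge4$, and let $\Psi_1,\Psi_2$ be any matrices of rank two. There is a nonempty open set of models $X$ for which `conreg1`, with $\mathcal I_i=\Psi_iX$, has a solution whose matrix $R$ has rank one. This set contains generic models, so [1, Thm. 2] is false.*

*Proof.* Let $\Phi_i\in\mathbb R^{2\times3}$ consist of two independent rows of $\Psi_i$. Choose a unit vector $n$ with $n^Tk_1\neq0$ and $n^Tk_2\ne0$. Let $X^0$ consist of $m$ noncollinear points of the plane $n^Tx=1$, with centroid $n$.

For $X$ near $X^0$, with centroid $c$, put
$$Y=X-c\mathbf 1^T,\qquad Z_i=\Phi_iY,\qquad R=cc^T/\|c\|^2.$$
The matrix $R$ is feasible, being the average of $I_3$ and the half-turn about $c$. At $X^0$ the columns of $Y$ span $n^\perp$, on which $\Phi_i$ is injective. Hence $Z_i$ has rank two near $X^0$, and we may define
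$$P_i=\tfrac1m\mathbf 1\mathbf 1^T+Z_i^T(Z_iZ_i^T)^{-1}\Phi_iRY. \tag{6}$$
Since $Y\mathbf 1=0$, the rows and columns of $P_i$ sum to one. Since also $Rc=c$,
$$\Phi_iXP_i=\Phi_ic\mathbf 1^T+Z_iP_i=\Phi_ic\mathbf 1^T+\Phi_iRY=\Phi_iRX.$$
This is (5), because $\Phi_i$ and $\Psi_i$ have the same kernel. Finally, at $X^0$ we have $RY=0$, so every entry of $P_i$ equals $1/m$. By continuity the entries stay positive on a neighborhood of $X^0$. ∎

Three remarks follow.

*Rounding does not help.* Fix such an $X$ and any rotation $U$ about $c$. For small $\delta>0$, formula (6) still gives a solution when $R$ is replaced by
$$(1-\delta)R+\delta U=U\big((1-\delta)R+\delta I_3\big).$$
The last factor is positive definite, so the SVD rounding of [1] returns $U$.

*Assumption (A2) is necessary.* If $k_1$ and $k_2$ are parallel, we may take $\Phi_1=\Phi_2$, and then $P_1=P_2$. A doubly stochastic matrix has spectral norm one, so (2) holds with $P_{12}=I_m$. Thus `conreg2` fails as well.

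*The error in [1] is in its Lemma 2.* That lemma asserts $\Psi_iR^qX=\Psi_iXP_i^q$ for all $q\geq1$. Writing $RX=XP_i+\eta_i$ with $\Psi_i\eta_i=0$, one finds
$$R^2X=XP_i^2+\eta_iP_i+R\eta_i.$$
The induction in [1, App. A] has $\eta_i$ in place of $R\eta_i$, but $\Psi_iR\eta_i$ need not vanish. In our example $R^2=R$ and $P_i^2=\frac14\mathbf 1\mathbf 1^T$, so the assertion for $q=2$ would equate $[4\ \ 2\ \ 0\ \ {-2}]$ with $[1\ \ 1\ \ 1\ \ 1]$.

### C. Exact recovery property of `conreg2` and `conreg1+`

**Theorem 2.** *Under the assumptions of Section V-A, both `conreg2` and `conreg1+` have exact recovery.*

We use one sum of squares for each of the two convex hulls.

**Lemma 1.** *Let $R=\sum_la_lU_l$ be a convex combination of rotations with all $a_l>0$. If $Rv=v$, then every $U_l$ fixes $v$, and $v^TR=v^T$.*

*Proof.* We have $\sum_la_l\|U_lv-v\|^2=2v^T(I_3-R)v=0$. So $U_lv=v$, and hence $U_l^Tv=v$, for every $l$. ∎

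**Lemma 2.** *Let $P$ be doubly stochastic and $t\in\mathbb R^m$. Then $t^T(I_m-P)t\ge0$. If $t^TP=t^T$ and the entries of $t$ are distinct, then $P=I_m$.*

*Proof.* Expanding the square gives $\sum_{j,l}P(j,l)(t_j-t_l)^2=2t^T(I_m-P)t$. If this vanishes and the $t_j$ are distinct, every off-diagonal entry of $P$ is zero. ∎

*Proof of Theorem 2.* Every solution has $P_1=P_2$. For `conreg1+` this is the constraint. For `conreg2`, zero cost forces $P_{12}=I_m$. The quadratic form of (2) then vanishes at $(w,-w,0)$ for every $w$, so these vectors lie in the kernel of that matrix. Its last block row gives $P_1^Tw=P_2^Tw$.

Write $P=P_1=P_2$. By (5) and (A2),
$$RX=XP.$$
Multiplying on the right by $\mathbf 1/m$ gives $Rc=c$, so $c^TR=c^T$ by Lemma 1. Multiplying on the left by $c^T$ now gives
$$c^TX=c^TXP.$$
The entries of $c^TX$ are distinct by (4), so $P=I_m$ by Lemma 2. Then $RX=X$, and $R=I_3$ because $X$ has rank three. ∎

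### D. Exact recovery property of `conreg1`

We return to the unmodified program. Here $X$ is the model in its true pose, and $c\ne0$ by (4). Put $n=c/\|c\|$, $Q=I_3-nn^T$ and $S=XX^T$. Let $K$ be the skew-symmetric matrix with $Kv=n\times v$.

**Theorem 3.** *Assume (A1), (A2) and (A4).*

*(a) Exact recovery fails for `conreg1` if and only if the linear system*
$$\Psi_i(\beta K-Q)X=\Psi_iXL_i,\qquad i=1,2, \tag{7}$$
*has a solution in which $\beta\in\mathbb R$ and each $L_i\in\mathbb R^{m\times m}$ has nonnegative off-diagonal entries and zero row and column sums.*

*(b) Exact recovery holds if, for at least one $i$,*
$$(k_i^Tc)\,(k_i^TS^{-1}c)<0. \tag{8}$$

*Proof.* Let $(R,P_1,P_2)$ be a solution. Multiplying (5) by $\mathbf 1/m$ and using (A2) gives $Rc=c$. By Lemma 1, $R$ is a convex combination of the rotations $nn^T+\cos\theta\,Q+\sin\theta\,K$ about $n$. These combinations are exactly the matrices
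$$R=I_3-\alpha Q+\gamma K,\qquad(1-\alpha)^2+\gamma^2\le1. \tag{9}$$
If $\alpha=0$, then $R=I_3$. In that case (5) and (A4) give $e_3^TX=e_3^TXP_i$, so $P_i=I_m$ by Lemma 2. Hence every solution other than the ground truth has $\alpha>0$.

(a) A solution with $\alpha>0$ yields (7) with $\beta=\gamma/\alpha$ and $L_i=(P_i-I_m)/\alpha$. Conversely, given (7), put $R=I_3+\varepsilon(\beta K-Q)$ and $P_i=I_m+\varepsilon L_i$. These satisfy (5). For small $\varepsilon>0$, the $P_i$ are doubly stochastic and $R\neq I_3$ has the form (9).

(b) The matrix $S$ is positive definite. By (8) and the intermediate value theorem, there is $\tau\in(0,1)$ for which
$$u=\big((1-\tau)I_3+\tau S\big)^{-1}c$$
is orthogonal to $k_i$. Then $u^T$ lies in the row space of $\Psi_i$, and (5) gives $u^TRX=u^TXP_i$. Put $t=X^Tu$ and $v=Xt=Su$, so that $c=(1-\tau)u+\tau v$. Using (9),
$$0=c^T(I_3-R)v=(1-\tau)\,t^T(I_m-P_i)t+\tau\alpha\|Qv\|^2.$$
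The first term on the right is nonnegative by Lemma 2. If $\alpha>0$, it follows that $Qv=0$. Then $v$, and hence $u$, is a multiple of $c$. This is impossible, since $u\ne0$ and $k_i^Tu=0\ne k_i^Tc$. So $\alpha=0$. ∎

## VI. Discussion and conclusion

The two programs of [1] differ even without noise. The coupling in `conreg2` makes both images use the same doubly stochastic matrix, and the inner products with the centroid then identify the points. Without the coupling, the two images can be averaged in different ways to match a model that has collapsed onto the axis through its centroid. Constraint (3) restores the coupling at the cost of sorting, and it avoids the $3m\times3m$ semidefinite constraint (2).

Theorem 1 does not conflict with the successful runs of `conreg1` reported in [1]. For a generic model, $c$ is not an eigenvector of $S$, so some plane through the origin strictly separates $c$ from $S^{-1}c$. By Theorem 3(b), every generic model is therefore recovered on a nonempty open set of poses. Success and failure both occur with positive measure, and genericity alone decides neither. We make no claims about noisy or incomplete images.
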